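\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}

\title{Global Exponential Convergence of Augmented Primal-dual Gradient Algorithms with Nonlinear Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the augmented primal-dual gradient algorithm converges globally exponentially under nonlinear convex inequality constraints. It is globally exponentially stable if and only if the multiplier is unique, the objective function grows quadratically on the feasible set, and the constraints have common directions of uniform descent. When the third condition fails, we find the exact order of the slowdown. It always fails if the inequalities define a bounded set, and in this case we estimate every trajectory from both sides. Up to constants, the length of the transient equals the size of the initial multiplier plus the time that the gradient flow of the constraint violation needs to reach that set. Consequently, if the multipliers start at zero, one strongly convex constraint can replace the third condition, whereas a polytope described by affine inequalities never gives global exponential convergence. The results are then applied to distributed optimization with local constraints.
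\end{abstract}

\section{Introduction}
Primal-dual gradient dynamics \cite{arrow} on the augmented Lagrangian \cite{rock73} are a standard tool for constrained convex optimization. Their global exponential stability is well understood for affine constraints. It was established in \cite{qu,dhingra} for strongly convex objective functions and constraint matrices of full row rank, and in \cite{ozaslan} for multi-block problems under a range condition. Strong convexity was weakened in \cite{chen} for separable problems. Li and Nagahara \cite{li24} showed that it is needed only along the subspace defined by the equality constraints, and affine inequalities were treated in \cite{li26}. For affine inequalities and a different multiplier dynamics, Liu and Hu \cite{liu} give a geometric condition that allows dependent rows, together with an obstruction to global exponential estimates.

Much less is known for nonlinear inequalities. The closest work is that of Tang, Qu and Li \cite{tang}. They prove semi-global exponential stability under strong convexity and linear independence of the active gradients, with a guaranteed rate that tends to zero as the initial error grows. They also give an example in which global exponential stability fails. Whether a condition for global exponential stability can be found for general nonlinear inequalities is left open in \cite{li24}. That paper also proposes to view the constraints as a source of exponential convergence.

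In this work, we answer this question and show that the curvature of the constraints is such a source. Theorem~\ref{thm:halving} gives the exact order of the worst-case time needed to halve a large error. Theorem~\ref{thm:ges} gives necessary and sufficient conditions on the problem data for global exponential stability. These conditions exclude all inequalities that define a bounded set. For such problems, Theorem~\ref{thm:windup} determines the length of the transient of each individual trajectory. It leads to Theorem~\ref{thm:cold}, which characterizes global exponential convergence from an arbitrary primal point and a bounded initial multiplier. For semialgebraic constraints, the threshold is quadratic growth of the constraint violation. Any bounded constraint set can be described so as to meet this threshold.

The main new step is a change of time. Far from the feasible set, the primal variable follows the gradient flow of the constraint violation, and the multiplier acts as the clock of that flow. The other tools have precedents: Lagrangian values enter the Lyapunov analysis of \cite{ozaslan}, Slater points are used to bound multipliers in \cite{nedic}, and our local estimates follow the standard theory of optimality systems \cite{hager}.

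\text{Notation:} The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ have their usual meaning. Inequalities, maxima and $[v]_+=\max\{v,0\}$ are taken entrywise. The all-ones vector is $\mathbf{1}$ and the $j$th unit vector is $\mathbf{e}_j$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the problem, the penalty parameter and the reference solution. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Preliminaries}
We study the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{x\in\mathbb{R}^n} f(x)\\
&\text{subject to } g(x)\le 0,\quad Tx=b
\end{aligned}
\end{equation}
where $g:\mathbb{R}^n\to\mathbb{R}^p$, $T\in\mathbb{R}^{m\times n}$ and $p+m\ge1$. The feasible set is $\mathcal{X}$. We write
\begin{align*}
&h(x)=(g(x),Tx-b),\quad y=(\lambda,\nu)\in\mathcal{Y}:=\mathbb{R}^p_+\times\mathbb{R}^m,\\
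&z=(x,y)\in\mathcal{Z}:=\mathbb{R}^n\times\mathcal{Y},\quad \mathcal{L}(x,y)=f(x)+y^\top h(x).
\end{align*}
The next three assumptions hold throughout the paper.

\begin{assumption}\label{as:f}
$f$ is convex and $\nabla f$ is $l$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:g}
Each $g_i$ is convex and $\nabla g_i$ is locally Lipschitz.
\end{assumption}
\begin{assumption}
Problem \eqref{eq:problem} has a Karush--Kuhn--Tucker (KKT) point $z^*=(x^*,y^*)$.
\end{assumption}

Let $f^*=f(x^*)$, and let $\mathcal{Y}^*$ be the polyhedron of multipliers at $x^*$. The following conditions are imposed only where stated.
\begin{itemize}
\item[(C1)] $\mathcal{Y}^*=\{y^*\}$.
\item[(C2)] For some $\mu>0$, $f(x)-f^*\ge\frac{\mu}{2}\|x-x^*\|^2$ on $\mathcal{X}$.
\item[(C3)] For every $w\in\mathbb{R}^m$, there is $d\in\mathbb{R}^n$ such that $Td=w$ and $\nabla g_i(x)^\top d\le-1$ for all $i$ and all $x\in\mathbb{R}^n$.
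\item[(S)] $T$ has full row rank, and some $\hat x$ satisfies $g(\hat x)<0$ and $T\hat x=b$.
\end{itemize}

\begin{remark}
Condition (C2) is weaker than the partial strong convexity of \cite{li24}. It holds even for linear $f$ if a strongly convex $g_i$ has $\lambda_i^*>0$, since $f\ge\mathcal{L}(\cdot,y^*)$ on $\mathcal{X}$. For $p=0$, (C3) says that $T$ has full row rank. For $m=0$, it asks for one direction along which all constraints decrease at a uniform rate. For example, any number of epigraph constraints $q_i(x_1,\ldots,x_{n-1})-x_n\le0$ satisfy it.
\end{remark}

We use two elementary facts. First, the recession function $g_i^\infty(d)=\sup_x\nabla g_i(x)^\top d$ satisfies $g_i(x+td)\le g_i(x)+tg_i^\infty(d)$ for $t>0$. The gradient inequality also gives
\begin{equation}\label{eq:rec}
g_i^\infty(d)\le\liminf_{k\to\infty}\frac{g_i(x_k)}{R_k}\quad\text{if } R_k\to\infty,\ \frac{x_k}{R_k}\to d.
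\end{equation}
Second, let $\psi\ge0$ have a locally Lipschitz gradient and vanish at $x^*$. Evaluating $\psi$ after a gradient step shows that
\begin{equation}\label{eq:sqrt}
\|\nabla\psi\|^2\le C\psi,\quad\text{and so $\sqrt{\psi}$ is Lipschitz,}
\end{equation}
near $x^*$. If $\nabla\psi$ is globally Lipschitz, then \eqref{eq:sqrt} holds on $\mathbb{R}^n$. This applies to
\begin{align*}
D(x):=f(x)-f^*-\nabla f(x^*)^\top(x-x^*).
\end{align*}

We also use some classical results. By \cite{kyparisis}, (C1) is equivalent to the Mangasarian--Fromovitz constraint qualification at $x^*$ for the system
\begin{equation}\label{eq:X0}
g_i=0\ \text{if }\lambda_i^*>0,\quad g_i\le0\ \text{if }\lambda_i^*=0,\quad Tx=b.
\end{equation}
In particular, (C1) implies (S). Under this qualification, the distance from any $x$ near $x^*$ to the solution set of \eqref{eq:X0} is at most $C$ times the violation of \eqref{eq:X0} at $x$ \cite{robinson76}. For a consistent linear system, the same bound holds globally \cite{hoffman}. Finally, (S) implies that $\mathcal{Y}^*$ is compact \cite{gauvin}.

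\section{Augmented Primal-dual Algorithm}
For a penalty parameter $\alpha>0$, the augmented Lagrangian is
\begin{equation}\label{eq:AL}
\mathcal{L}_\alpha(x,y)=\max_{\eta\in\mathcal{Y}}\Big\{\mathcal{L}(x,\eta)-\frac{1}{2\alpha}\|\eta-y\|^2\Big\}.
\end{equation}
The maximum is attained at $y^+=(\lambda^+,\nu^+)$, where
\begin{align*}
\lambda^+=[\lambda+\alpha g(x)]_+,\qquad \nu^+=\nu+\alpha(Tx-b).
\end{align*}
The algorithm $\dot x=-\nabla_x\mathcal{L}_\alpha$, $\dot y=\nabla_y\mathcal{L}_\alpha=(y^+-y)/\alpha$ reads
\begin{equation}\label{eq:alg}
\begin{aligned}
\dot x&=-\nabla f(x)-\textstyle\sum_{i}\lambda_i^+\nabla g_i(x)-T^\top\nu^+\\
\dot\lambda&=\max\{g(x),-\lambda/\alpha\},\qquad \dot\nu=Tx-b.
\end{aligned}
\end{equation}
It is the algorithm of \cite{li24} when $p=0$, and that of \cite{tang} when $m=0$. The set $\mathcal{Z}$ is forward invariant, and the equilibria are the KKT points. Since $\mathcal{L}_\alpha$ is convex in $x$ and concave in $y$, the distance between two solutions never increases. Hence solutions exist for all $t\ge0$, and both $\|z(t)-z^*\|$ and $\|\dot z(t)\|$ are nonincreasing. We also regard $\dot z$ as a function of the state and put $r(z)=\|\dot z\|$.

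\begin{definition}
Consider the estimate
\begin{equation}\label{eq:exp}
\|z(t)-z^*\|\le Me^{-\rho t}\|z(0)-z^*\|,\quad t\ge0.
\end{equation}
The point $z^*$ is \emph{globally exponentially stable} if there are $M,\rho>0$ such that \eqref{eq:exp} holds for all $z(0)\in\mathcal{Z}$. The algorithm \emph{converges globally exponentially from bounded multipliers} if, for every $B\geq 0$, there are $M,\rho>0$ such that \eqref{eq:exp} holds for all $x(0)\in\mathbb{R}^n$ and all $y(0)\in\mathcal{Y}$ with $\|y(0)\|\le B$.
\end{definition}

The second notion covers the usual initialization $y(0)=0$. Let us define
\begin{align*}
\Delta(x)&=\mathcal{L}_\alpha(x,y^*)-f^*,\qquad \Delta_0(x)=\mathcal{L}(x,y^*)-f^*,\\
\beta(x)&=\big(\max\{g(x),-\lambda^*/\alpha\},\,Tx-b\big).
\end{align*}
Thus $\beta(x)$ is the value of $\dot y$ at $(x,y^*)$. The KKT conditions and the convexity of $g$ give $\Delta_0\ge D\ge0$.

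\begin{lemma}\label{lem:diss}
For all $z\in\mathcal{Z}$,
\begin{align}
&(z-z^*)^\top\dot z\le-\max\{\Delta(x),\ \alpha\|\dot y\|^2\},\label{eq:diss}\\
&-\tfrac{1}{2\alpha}\|y-y^*\|^2\le\mathcal{L}_\alpha(z)-f^*\le-(x-x^*)^\top\dot x,\label{eq:value}\\
&\Delta(x)\ge\Delta_0(x)+\tfrac{\alpha}{2}\|\beta(x)\|^2.\label{eq:gap}
\end{align}
Moreover, $\Delta\le f-f^*$ on $\mathcal{X}$.
\end{lemma}
\begin{proof}
For $x\in\mathcal{X}$, \eqref{eq:AL} gives $\mathcal{L}_\alpha(x,y)\le f(x)$, which proves the last claim. By convexity and concavity,
\begin{align*}
(z-z^*)^\top\dot z\le\mathcal{L}_\alpha(x^*,y)-\mathcal{L}_\alpha(x,y^*)\le-\Delta(x).
\end{align*}
The convexity of $\mathcal{L}(\cdot,y^+)$ and the optimality of $y^+$ in \eqref{eq:AL} give, respectively,
\begin{align*}
(x-x^*)^\top\dot x&\le f^*-\mathcal{L}(x,y^+),\\
(y^+-y^*)^\top\dot y&\le(y^+-y^*)^\top h(x)\le\mathcal{L}(x,y^+)-f^*.
\end{align*}
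Adding these and using $y^+=y+\alpha\dot y$ completes \eqref{eq:diss}. The left inequality in \eqref{eq:value} follows by taking $\eta=y^*$ in \eqref{eq:AL}. The right one follows from convexity in $x$ and $\mathcal{L}_\alpha(x^*,y)\le f^*$. For \eqref{eq:gap}, put $y=y^*$ in \eqref{eq:AL} and compare the maximum of the $\frac1\alpha$-strongly concave function there with its value at $\eta=y^*$.
\end{proof}

\begin{lemma}\label{lem:growth}
(a) If (C2) holds or $\mathcal{X}$ is bounded, then $\Delta(x)\ge c\|x-x^*\|^2-C$ on $\mathbb{R}^n$.
(b) If (C1) and (C2) hold, then $\Delta(x)\ge c\|x-x^*\|^2$ on $\mathbb{R}^n$.
\end{lemma}
\begin{proof}
If (a) fails, there are points $x_k$ with $R_k=\|x_k-x^*\|\to\infty$, $\Delta(x_k)=o(R_k^2)$ and $(x_k-x^*)/R_k\to d$, where $\|d\|=1$. By \eqref{eq:gap}, the quantities $[g(x_k)]_+$, $Tx_k-b$ and $\sqrt{D(x_k)}$ are all $o(R_k)$. Hence $Td=0$, and $g_i^\infty(d)\le0$ for all $i$ by \eqref{eq:rec}. So $x^*+R_kd\in\mathcal{X}$, and $\mathcal{X}$ is unbounded. Since $\sqrt D$ is Lipschitz, $D(x^*+R_kd)=o(R_k^2)$. Then $f(x^*+R_kd)=o(R_k^2)$, so (C2) fails as well.

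For (b), let $x$ be near $x^*$ and let $x'$ be a nearest solution of \eqref{eq:X0}. The violation of \eqref{eq:X0} at $x$ is $\|\beta(x)\|$, so $\|x-x'\|\le C\|\beta(x)\|$. Also $x'\in\mathcal{X}$ and $\Delta_0(x')=f(x')-f^*$. By (C2) and \eqref{eq:sqrt},
\begin{align*}
\sqrt{\mu/2}\,\|x'-x^*\|\le\sqrt{\Delta_0(x')}\le\sqrt{\Delta_0(x)}+C\|\beta(x)\|.
\end{align*}
With \eqref{eq:gap}, this proves (b) near $x^*$. By convexity, $\Delta$ is then positive everywhere except at $x^*$. Part (a) covers large $x$, and compactness covers the rest.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $\sigma(z)=r(z)+\|x-x^*\|$. Then $\dist(y,\mathcal{Y}^*)\le C\sigma(z)$ on each bounded subset of $\mathcal{Z}$, with $C$ depending on the subset. Under (C3), the bound holds on all of $\mathcal{Z}$.
\end{lemma}
\begin{proof}
On a bounded set, it suffices to consider small $\sigma$. If $\lambda_i^+>0$, then $\dot\lambda_i=g_i(x)$, and for small $\sigma$ this forces $g_i(x^*)=0$. Thus $y^+$ satisfies the sign and complementarity conditions that define $\mathcal{Y}^*$, while
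\begin{align*}
\|\nabla_x\mathcal{L}(x^*,y^+)\|\le\|\dot x\|+C\|x-x^*\|.
\end{align*}
Hoffman's bound \cite{hoffman} gives $\dist(y^+,\mathcal{Y}^*)\le C\sigma$. Since $\|y-y^+\|\le\alpha r$, the first claim follows.

Under (C3), fix for each $w\in\{-1,1\}^m$ a vector $d_w$ as in (C3) with $Td_w=-w$. Choose $w$ so that $w^\top\nu^+=\|\nu^+\|_1$. Then \eqref{eq:alg} gives $\|y^+\|_1\le(\dot x+\nabla f(x))^\top d_w$, and hence $\|y\|\le C(1+\sigma)$. This proves the bound where $\sigma\ge1$. It also shows that the set where $\sigma\le1$ is bounded, so the first claim applies there.
\end{proof}

\begin{lemma}\label{lem:lyap}
Under (C1) and (C2), estimate \eqref{eq:exp} holds on each bounded set of initial states, with $M,\rho$ depending on the set. If (C3) also holds, then \eqref{eq:exp} holds on $\mathcal{Z}$.
\end{lemma}
\begin{proof}
Balls centered at $z^*$ are forward invariant, so in both cases Lemma~\ref{lem:mult} applies along the trajectories with one constant. Let
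\begin{align*}
U=\tfrac12\|z-z^*\|^2,\qquad V=U+\tfrac{\alpha}{4}\big(\mathcal{L}_\alpha(z)-f^*\big).
\end{align*}
By \eqref{eq:value} and Lemma~\ref{lem:mult}, $\frac34U\le V\le C\sigma^2$. Since $\frac{d}{dt}\mathcal{L}_\alpha=\|\dot y\|^2-\|\dot x\|^2$, \eqref{eq:diss} and Lemma~\ref{lem:growth}(b) give
\begin{align*}
\dot V\le-\tfrac12\Delta(x)-\tfrac{\alpha}{4}r^2\le-c\sigma^2\le-2\rho V
\end{align*}
for some $\rho>0$. For nonlinear $g$, the value $V(0)$ need not be $O(U(0))$. However, $U$ and $V$ are nonincreasing, and the right side of \eqref{eq:value} equals $-\frac{d}{dt}\frac12\|x-x^*\|^2$. Therefore
\begin{align*}
V(1)\le\int_0^1V\,dt\le\big(1+\tfrac{\alpha}{4}\big)U(0).
\end{align*}
This yields \eqref{eq:exp} for $t\ge1$. For $t\le1$, use $U(t)\le U(0)$.
\end{proof}

\section{Exponential Stability by the Slater Margin}
A large multiplier can decrease quickly only if its constraint can be made very slack. To measure this, define the \emph{Slater margin}
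\begin{equation}\label{eq:phi}
\phi(u)=\min_{\eta\in\mathcal{Y},\,\|\eta\|_1=1}\ \max_{\|x-x^*\|\le u}\big(-\eta^\top h(x)\big).
\end{equation}
The set $\{h(x)+(v,0):\|x-x^*\|\le u,\ v\ge0\}$ is closed and convex. By the separation theorem, a number $a\ge0$ satisfies $a\le\phi(u)$ if and only if the system
\begin{equation}\label{eq:margin}
\|x-x^*\|\le u,\quad g(x)\le-a\mathbf{1},\quad Tx-b=aw
\end{equation}
is solvable for every $w$ with $\|w\|_\infty\le1$.

The function $\phi$ is concave and nondecreasing, and $0\le\phi(u)\le C(1+u)$. Under (S), it is positive for $u>0$. Then, for each $R\ge1$, the equation
\begin{align*}
u^2=R\,\phi(u)
\end{align*}
has a unique positive solution $u_R$. It satisfies $u_R\le CR$, and $u_R\to\infty$ as $R\to\infty$. Let $\tau(R)$ be the least time by which every trajectory with $\|z(0)-z^*\|\le R$ satisfies $\|z(t)-z^*\|\le R/2$.

\begin{theorem}\label{thm:halving}
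Suppose that (S) holds, and that (C2) holds or $\mathcal{X}$ is bounded. Then, for all large $R$,
\begin{align*}
\tau(R)\asymp\frac{R^2}{u_R^2}=\frac{R}{\phi(u_R)}.
\end{align*}
In particular, $\tau(R)\le CR$.
\end{theorem}
\begin{proof}
We prove the two bounds separately.

\textbf{Step 1}: the upper bound.
Let $R\ge4\|z^*\|$ and $\|z(0)-z^*\|\le R$, so that $\|y(t)\|\le2R$. Let $\varepsilon\in(0,1)$ and $a=\varepsilon\phi(u_R)\le\phi(\varepsilon u_R)$. In this step, $c$ and $C$ do not depend on $\varepsilon$ until it is fixed.

Let $\xi_j^\pm$ solve \eqref{eq:margin} with $u=\varepsilon u_R$ and $w=\mp\mathbf{e}_j$. Define the moving convex combination
\begin{align*}
\xi(t)=\frac{1}{2m}\sum_{j=1}^m\sum_{\pm}\Big(1\pm\frac{\nu_j(t)}{2R}\Big)\xi_j^\pm.
\end{align*}
If $m=0$, let $\xi$ be a fixed solution of \eqref{eq:margin}. Then $\|\xi-x^*\|\le\varepsilon u_R$, $g(\xi)\le-a\mathbf{1}$ and $T\xi-b=-a\nu/(2mR)$. Since $u_R\le CR$ and $\dot\nu=T(x-x^*)$, we also have $\|\dot\xi\|\le C\varepsilon\|x-x^*\|$.

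Put $\tilde h=(-a\mathbf{1},T\xi-b)$. Then $y^\top\tilde h\le-ca\|y\|^2/R$, because $\|\lambda\|\le2R$. By \eqref{eq:AL},
\begin{align*}
\mathcal{L}_\alpha(\xi,y)&\le f(\xi)+y^\top\tilde h+\tfrac{\alpha}{2}\|\tilde h\|^2\\
&\le f^*+C(1+\varepsilon^2u_R^2)-c\varepsilon\frac{u_R^2}{R^2}\|y\|^2.
\end{align*}
Let $W=\frac12\|x-\xi\|^2+\frac12\|y-y^*\|^2$. By convexity and concavity,
\begin{align*}
\dot W\le\mathcal{L}_\alpha(\xi,y)-f^*-\Delta(x)+\|x-\xi\|\,\|\dot\xi\|.
\end{align*}
The last term is at most $C\varepsilon(\|x-x^*\|^2+\varepsilon^2u_R^2)$. For small $\varepsilon$, Lemma~\ref{lem:growth}(a) therefore gives
\begin{align*}
\dot W\le C(1+\varepsilon^2u_R^2)-c\varepsilon\frac{u_R^2}{R^2}\big(\|x-x^*\|^2+\|y\|^2\big).
\end{align*}
While $\|z-z^*\|\ge R/2$, the last bracket is at least $R^2/16$. Fix $\varepsilon$ small and then take $R$ large. It follows that $\dot W\le-cu_R^2$ during this time. Since $W\ge0$ and $W(0)\le CR^2$, we obtain $\tau(R)\le CR^2/u_R^2$.

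\textbf{Step 2}: the lower bound.
Write $\tau=\tau(R)$. For every trajectory with $\|z(0)-z^*\|\le R$, \eqref{eq:diss} gives $\int_0^\tau\Delta\,dt\le R^2/2$. By Lemma~\ref{lem:growth}(a) and Step~1,
\begin{align*}
\int_0^\tau\|x-x^*\|^2dt\le C_1^2R^2
\end{align*}
for a constant $C_1$. The average $\bar x$ of $x(t)$ over $[0,\tau]$ thus satisfies $\|\bar x-x^*\|\le u:=C_1R/\sqrt\tau$.

Let $\eta$ attain the minimum in \eqref{eq:phi} for this $u$, and start from $(x^*,\,y^*+R\eta/\|\eta\|)$. Since $\dot\lambda\ge g(x)$, Jensen's inequality gives
\begin{align*}
-\tfrac{R}{2}\|\eta\|\ge\eta^\top\big(y(\tau)-y(0)\big)\ge\tau\,\eta^\top h(\bar x)\ge-\tau\phi(u).
\end{align*}
Hence $\tau\phi(u)\ge cR$, that is, $R\phi(u)\ge cu^2$. If $u\ge u_R$, concavity gives $R\phi(u)\le R\phi(u_R)u/u_R=u_Ru$. In either case $u\le Cu_R$, and so $\tau\ge cR^2/u_R^2$.
\end{proof}

\begin{remark}
If $\phi(u)\asymp u^k$ for large $u$, with $0\le k\le1$, then $\tau(R)\asymp R^{(2-2k)/(2-k)}$. The constraints $x\le1$, $x=0$ of the example in \cite{tang} have $\phi\le1/2$, which is the slowest case $\tau(R)\asymp R$.
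\end{remark}

\begin{theorem}\label{thm:ges}
For any $\alpha>0$, the point $z^*$ is globally exponentially stable for \eqref{eq:alg} if and only if (C1), (C2) and (C3) hold.
\end{theorem}
\begin{proof}
Sufficiency is Lemma~\ref{lem:lyap}. Suppose that \eqref{eq:exp} holds on $\mathcal{Z}$. Then there is no other equilibrium, which gives (C1). Choose $t_0$ with $Me^{-\rho t_0}\le1/2$.

\textbf{Step 1}: condition (C2).
A trajectory starting at $z$ moves by at least $\|z-z^*\|/2$ within time $t_0$, and its speed is nonincreasing. Hence
\begin{equation}\label{eq:speed}
\|z-z^*\|\le2t_0\,r(z).
\end{equation}
For $x\in\mathcal{X}$ near $x^*$, take $z=(x,y^*)$. By \eqref{eq:sqrt} and Lemma~\ref{lem:diss},
\begin{align*}
r^2=\|\nabla\Delta(x)\|^2+\|\beta(x)\|^2\le C\Delta(x)\le C(f(x)-f^*).
\end{align*}
So quadratic growth holds near $x^*$, and by convexity it holds on every bounded subset of $\mathcal{X}$. For large $x\in\mathcal{X}$, take $z=(x,0)$. Then $y^+=0$ and
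\begin{align*}
r=\|\nabla f(x)\|\le\|\nabla f(x^*)\|+C\sqrt{D(x)}.
\end{align*}
Since $D\le f-f^*$ on $\mathcal{X}$, \eqref{eq:speed} gives quadratic growth for large $x$ too.

\textbf{Step 2}: condition (C3).
Theorem~\ref{thm:halving} now applies, and $\tau(R)\le t_0$. Thus $u_R\ge cR$, and $a_R:=\phi(u_R)=u_R^2/R\ge cu_R$. Given $w$ with $\|w\|_\infty\le1$, let $x_R$ solve \eqref{eq:margin} with $u=u_R$ and $a=a_R$. The points $x_R/a_R$ stay bounded as $R\to\infty$. Any limit point $d$ satisfies $Td=w$, and $g_i^\infty(d)\le-1$ for all $i$ by \eqref{eq:rec}. Larger $w$ are obtained by scaling $d$ up.
\end{proof}

\section{Exponential Convergence by Constraint Growth}\label{sec:growth}
In this section, we assume that the set
\begin{align*}
\mathcal{C}=\{x\in\mathbb{R}^n: g(x)\le0\}
\end{align*}
is bounded. Then (C3) fails, so $z^*$ is never globally exponentially stable. However, the slow trajectories in the proof of Theorem~\ref{thm:halving} start from large multipliers, which a user can avoid. The remaining question is whether the algorithm produces large multipliers by itself. Since \eqref{eq:alg} is a proportional-integral (PI) controller for the constraints \cite{centorrino}, this is a question of integrator windup \cite{astrom}.

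Define the constraint violation
\begin{align*}
G(x)=\|[g(x)]_+\|.
\end{align*}
It is convex, and its gradient is locally Lipschitz outside $\mathcal{C}$. Let $\theta(x)$ be the time at which the solution of
\begin{equation}\label{eq:flow}
\frac{dX}{ds}=-\nabla G(X),\qquad X(0)=x
\end{equation}
reaches $\mathcal{C}$, with $\theta=0$ on $\mathcal{C}$. The function $\theta$ depends on $g$ alone. Write $\delta(x)=\dist(x,\mathcal{C})$ and $G_*(u)=\min\{G(x):\delta(x)=u\}$.

\begin{lemma}\label{lem:theta}
Under (S), there is $\gamma>0$ such that $G\ge\gamma\delta$, and for all $x\notin\mathcal{C}$,
\begin{equation}\label{eq:theta}
\frac{\delta(x)^2}{G(x)}\le\theta(x)\le\int_0^{\delta(x)}\frac{u\,du}{G_*(u)}\le\frac{\delta(x)}{\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is the error bound of \cite{robinson75}. Indeed, let $g(\hat x)\le-a\mathbf{1}$ with $a>0$. The point $x'=\hat x+\frac{a}{a+G(x)}(x-\hat x)$ lies in the bounded set $\mathcal{C}$, and $x-x'=\frac{G(x)}{a}(x'-\hat x)$.

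Along \eqref{eq:flow}, convexity gives $\frac{d}{ds}\frac12\delta(X)^2\le-G(X)$. Hence $\frac{d}{ds}\delta\le-G_*(\delta)/\delta\le-\gamma$. So the flow reaches $\mathcal{C}$, and the upper bounds hold. Finally, $\int_0^\theta\|\frac{dX}{ds}\|^2ds=G(x)$, and the Cauchy--Schwarz inequality gives $\delta(x)^2\le\theta(x)G(x)$.
\end{proof}

Fix $K\ge1$ so large that $\alpha\gamma K\ge4\sqrt p$ and that $G(x)\ge\gamma\|x\|/2$ whenever $\|x\|\ge K$. Along a solution of \eqref{eq:alg}, introduce the new time
\begin{align*}
s(t)=\int_0^t\|\lambda^+(t')\|\,dt'.
\end{align*}
The next lemma shows that, while $x$ dominates the state, the multiplier measures this time and $x$ follows \eqref{eq:flow}.

\begin{lemma}\label{lem:clock}
Suppose that (S) holds and that $\|x\|\ge K(1+\|y\|)$ on $[0,t_1]$. Then, on this interval,
\begin{equation}\label{eq:clock}
\|y(t)\|\le\|y(0)\|+Cs(t),\qquad s(t)\le2\alpha\|\lambda(t)\|_1.
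\end{equation}
If in addition $s_1:=s(t_1)\le\theta(x(0))$, then the solution of \eqref{eq:flow} with $X(0)=x(0)$ satisfies
\begin{equation}\label{eq:shadow}
\|x(t_1)-X(s_1)\|\le C\big(s_1+\|y(0)\|\big).
\end{equation}
\end{lemma}
\begin{proof}
By the choice of $K$,
\begin{equation}\label{eq:sdot}
\dot s=\|\lambda^+\|\ge\alpha G(x)\ge\frac{2\sqrt p}{K}\|x\|\ge2\|\lambda\|_1.
\end{equation}
In particular, $1+\|z\|\le C\dot s$. Hence $\|\dot y\|\le C\dot s$, which gives the first bound in \eqref{eq:clock}. The second follows from
\begin{align*}
\alpha\frac{d}{dt}\|\lambda\|_1=\|\lambda^+\|_1-\|\lambda\|_1\ge\frac{\dot s}{2}.
\end{align*}

Let $G_\lambda(x)=\|[g(x)+\lambda/\alpha]_+\|$. This function is convex in $x$, and $G\le G_\lambda\le G+\|\lambda\|/\alpha$ on $\mathbb{R}^n$. Since $\sum_i\lambda_i^+\nabla g_i(x)=\dot s\,\nabla G_\lambda(x)$, the primal equation in the time $s$ becomes
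\begin{align*}
\frac{dx}{ds}=-\nabla G_\lambda(x)-\frac{\nabla f(x)+T^\top\nu^+}{\dot s}.
\end{align*}
The last term has norm at most $C$. Put $E=\|x-X\|$. The gradient inequalities for $G_\lambda$ at $x$ and for $G$ at $X$ give
\begin{align*}
\frac12\frac{dE^2}{ds}&\le G_\lambda(X)-G_\lambda(x)+G(x)-G(X)+CE\\
&\le\|\lambda\|/\alpha+CE.
\end{align*}
By \eqref{eq:clock}, the maximum $\bar E$ of $E$ over $[0,s_1]$ satisfies $\bar E^2\le Cs_1(\|y(0)\|+s_1+\bar E)$. This implies \eqref{eq:shadow}.
\end{proof}

The proof compares only the values of $G$ and $G_\lambda$. This is why no bound on the growth of $\nabla g$ is needed.

\begin{theorem}\label{thm:windup}
Suppose that $\mathcal{C}$ is bounded and (S) holds. For $z(0)\in\mathcal{Z}$, let
\begin{align*}
\omega=1+\|y(0)\|+\theta(x(0)).
\end{align*}
Then, with constants independent of $z(0)$,
\begin{align}
c\,\omega-t\le\|z(t)-z^*\|&\le C\omega\quad\text{for } t\ge1,\label{eq:windup}\\
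\|z(t)-z^*\|&\le C\quad\ \ \text{for } t\ge C\omega.\label{eq:settle}
\end{align}
\end{theorem}
\begin{proof}
The proof has three steps.

\textbf{Step 1}: the upper bounds.
Let $t_1$ be the first time at which $\|x\|\le K(\omega+\|y\|)$ or $s=\theta(x(0))$. We claim that $t_1\le1$ and $\|z(t_1)\|\le C\omega$. If $t_1=0$, then $\|x(0)\|\le2K\omega$ or $x(0)\in\mathcal{C}$, and the claim holds.

If $t_1>0$, Lemma~\ref{lem:clock} applies up to time $t_1$. By \eqref{eq:sdot}, $\dot s\ge2\omega>\theta(x(0))$ there, so $t_1\le1$. By \eqref{eq:clock}, $\|y(t_1)\|\le C\omega$. If the first stopping condition holds at $t_1$, this gives $\|x(t_1)\|\le C\omega$. If the second holds, then $X(s_1)\in\mathcal{C}$, and \eqref{eq:shadow} gives the same bound.

Since $\|z-z^*\|$ is nonincreasing, the right side of \eqref{eq:windup} follows. By Theorem~\ref{thm:halving}, a large error $R$ is halved within time $CR$. Summing the geometric series of these times gives \eqref{eq:settle}.

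\textbf{Step 2}: the multipliers unwind at a bounded speed.
For $w\in\{-1,1\}^m$, minimize the convex function $\mathbf{1}^\top g(x)+w^\top(Tx-b)$ over the compact set $\mathcal{C}$. Since $g(\hat x)<0$, this problem has a Lagrange multiplier $\pi_w\ge0$. Hence
\begin{align*}
(\mathbf{1}+\pi_w)^\top g(x)+w^\top(Tx-b)\ge-C\quad\text{on }\mathbb{R}^n.
\end{align*}
Let $\ell_w(y)=(\mathbf{1}+\pi_w)^\top\lambda+w^\top\nu$. Since $\dot\lambda\ge g(x)$, we have $\frac{d}{dt}\ell_w(y)\ge-C$.

Fix $t\ge1$ and put $H=t+\|z(t)\|$. For $t'\in[0,t]$, choose $w$ with $w^\top\nu(t')=\|\nu(t')\|_1$. Then
\begin{equation}\label{eq:unwind}
\|y(t')\|_1\le\ell_w(y(t'))\le\ell_w(y(t))+Ct\le C_2H
\end{equation}
for a constant $C_2$.

\textbf{Step 3}: the lower bound.
Now let $t_1$ be the first time at which $\|x\|\le K(1+C_2)H$. Then $t_1\le t$. We claim that $\theta(x(0))\le CH$. If $t_1=0$, this follows from \eqref{eq:theta}.

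If $t_1>0$, Lemma~\ref{lem:clock} applies on $[0,t_1]$ by \eqref{eq:unwind}, and it gives $s_1\le2\alpha C_2H$. This proves the claim if $\theta(x(0))\le s_1$. Otherwise, \eqref{eq:shadow} and \eqref{eq:unwind} give $\|X(s_1)\|\le CH$, and by \eqref{eq:theta},
\begin{align*}
\theta(x(0))=s_1+\theta(X(s_1))\le CH.
\end{align*}
Together with \eqref{eq:unwind} at $t'=0$, we obtain $\omega\le C(t+\|z(t)-z^*\|)$. This is the left side of \eqref{eq:windup}.
\end{proof}

Thus, when $\omega$ is large, the error has order $\omega$ after one unit of time, and it then needs a time of order $\omega$ to become bounded. The objective function and the penalty parameter affect only the constants. This suggests the condition
\begin{itemize}
\item[(C4)] $\theta(x)\le C\log(2+\|x\|)$ for all $x\in\mathbb{R}^n$.
\end{itemize}

\begin{theorem}\label{thm:cold}
Suppose that $\mathcal{C}$ is bounded. For any $\alpha>0$, algorithm \eqref{eq:alg} converges globally exponentially from bounded multipliers if and only if (C1), (C2) and (C4) hold. In this case, $\rho$ can be chosen independently of $B$. Under (S), condition (C4) is necessary even if \eqref{eq:exp} is required only for $y(0)=0$.
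\end{theorem}
\begin{proof}
\textbf{Step 1}: sufficiency.
Let $\rho_0$ be the rate given by Lemma~\ref{lem:lyap} on a ball around $z^*$ whose radius is at least $2$ and at least the constant in \eqref{eq:settle}. By Theorem~\ref{thm:windup}, for every $\rho\in(0,\rho_0]$,
\begin{equation}\label{eq:combined}
\|z(t)-z^*\|\le C\omega\,e^{-\rho(t-t_*)},\quad t\ge1,
\end{equation}
where $t_*=C\omega$. Let $R=\|z(0)-z^*\|$ and $\|y(0)\|\le B$. The case $R\le2$ is covered by Lemma~\ref{lem:lyap}. If $R>2$, then (C4) bounds both $\omega$ and $t_*$ by $C_3(1+B+\log R)$ for a constant $C_3$. Take $\rho=\min\{\rho_0,1/(2C_3)\}$. Then
\begin{align*}
\omega e^{\rho t_*}\le C_3(1+B+\log R)\,e^{(1+B)/2}\sqrt R\le M_BR
\end{align*}
with $M_B$ independent of $R$. This proves \eqref{eq:exp} for $t\ge1$. For $t\le1$, use $\|z(t)-z^*\|\le R$.

\textbf{Step 2}: necessity.
Every KKT point is an equilibrium, so (C1) holds. Inequality \eqref{eq:speed} holds at all points $(x,y^*)$. As in the proof of Theorem~\ref{thm:ges}, this gives quadratic growth on bounded subsets of $\mathcal{X}$, which is (C2) because $\mathcal{X}\subset\mathcal{C}$.

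Finally, assume only (S) and \eqref{eq:exp} for $y(0)=0$. Then $\|z(t)-z^*\|\le1$ at some time $t$ with $1\le t\le C\log(2+\|x(0)\|)$. The left side of \eqref{eq:windup} gives (C4).
\end{proof}

Condition (C4) can usually be checked without solving \eqref{eq:flow}.

\begin{corollary}\label{cor:threshold}
Suppose that $\mathcal{C}$ is bounded and (S) holds. Then (C4) holds if
\begin{equation}\label{eq:quadratic}
\liminf_{\|x\|\to\infty}\ \frac{\max_i g_i(x)}{\|x\|^2}>0.
\end{equation}
In particular, it holds if one $g_i$ is strongly convex, whether active or not. If the $g_i$ are semialgebraic, for instance polynomial, then (C4) is equivalent to \eqref{eq:quadratic}.
\end{corollary}
\begin{proof}
Under \eqref{eq:quadratic}, $G_*(u)\ge c(u+u^2)$, and the integral in \eqref{eq:theta} is at most $C\log(1+\delta(x))$. If $g$ is semialgebraic, then so is $u\mapsto\min_{\|x\|=u}G(x)$. This function is therefore asymptotic to $au^q$ for some $a>0$ and some $q$ \cite{vdd}. If \eqref{eq:quadratic} fails, then $q<2$. At the minimizing points, \eqref{eq:theta} gives $\theta(x)\ge c\|x\|^{2-q}$, so (C4) fails.
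\end{proof}

\begin{remark}
For a polytope given by affine inequalities satisfying (S), \eqref{eq:theta} gives $\theta(x)\asymp\|x\|$ for large $x$. Every distant starting point then produces a transient of length proportional to its distance. The description of the set is decisive. Consider minimizing $x^2/2$ over $[-1,1]$ from $\lambda(0)=0$ and a large $|x(0)|$. The time to reach $\|z\|\le1$ has order
\begin{itemize}
\item $|x(0)|$ for the constraints $\pm x-1\le0$,
\item $\log|x(0)|$ for the constraint $x^2-1\le0$,
\item at most a constant for the constraint $x^4-1\le0$.
\end{itemize}
\end{remark}

Every bounded constraint set has a favorable description.

\begin{corollary}\label{cor:design}
Suppose that $\mathcal{C}$ is bounded and that (C1) and (C2) hold. Replace each $g_i$ by $g_i+[g_i]_+^q$ with $q\ge2$. Then the KKT point is unchanged, and \eqref{eq:alg} converges globally exponentially from bounded multipliers. If $q>2$, then $\|z(t)-z^*\|\le M_Be^{-\rho t}$ for all $t\ge1$, $\|y(0)\|\le B$ and $x(0)\in\mathbb{R}^n$, with $M_B$ independent of $x(0)$.
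\end{corollary}
\begin{proof}
The new functions satisfy Assumption~\ref{as:g} and define the same set $\mathcal{C}$. On $\mathcal{C}$, they have the same values and gradients as the old ones, so the KKT point, (C1) and (C2) are preserved. By Lemma~\ref{lem:theta}, the new violation is at least $c(\delta+\delta^q)$. Hence \eqref{eq:theta} gives (C4). For $q>2$, it shows that $\theta$ is bounded, and \eqref{eq:combined} gives the last claim.
\end{proof}

\section{Applications to Distributed Optimization}
\subsection{Relaxing uniqueness of the multiplier}
When several agents impose the same active constraint, (C1) may fail. It can be dropped for partially strongly convex functions.

\begin{corollary}\label{cor:set}
Suppose that (S) holds and that $f$ is strongly convex on $\{x:Tx=b\}$. Replace the distance to $z^*$ in \eqref{eq:exp} by the distance to the KKT set $\mathcal{Z}^*=\{x^*\}\times\mathcal{Y}^*$. Then global exponential stability is equivalent to (C3). If $\mathcal{C}$ is bounded, global exponential convergence from bounded multipliers is equivalent to (C4).
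\end{corollary}
\begin{proof}
Let $x'$ be the projection of $x$ onto $\{x:Tx=b\}$. By strong convexity and \eqref{eq:sqrt},
\begin{align*}
c\|x'-x^*\|\le\sqrt{D(x')}\le\sqrt{D(x)}+C\|Tx-b\|.
\end{align*}
By \eqref{eq:gap}, the conclusion of Lemma~\ref{lem:growth}(b) thus holds for all $y^*\in\mathcal{Y}^*$ with one constant. In the proof of Lemma~\ref{lem:lyap}, take $U=\frac12\dist(z,\mathcal{Z}^*)^2$. Then $\dot U=(z-z^*)^\top\dot z$, where $z^*$ is now the projection of $z$ onto $\mathcal{Z}^*$. Lemmas~\ref{lem:diss} and \ref{lem:mult} do not require (C1), so that proof applies unchanged.

Theorems~\ref{thm:halving} and \ref{thm:windup} do not require (C1) either, and (C2) holds. The arguments for (C3) and (C4) in Theorems~\ref{thm:ges} and \ref{thm:cold} therefore carry over: since $\mathcal{Z}^*$ is compact, $\dist(z,\mathcal{Z}^*)$ and the distance to a fixed KKT point differ by at most a constant.
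\end{proof}

\subsection{Local nonlinear constraints}
Let $N$ agents communicate over an undirected connected graph with Laplacian $L$. They solve
\begin{align*}
\min_{x\in\mathbb{R}^n}\ \sum_{i=1}^Nf_i(x)\quad\text{subject to } g_{ik}(x)\le0\ \text{ for all } i,k
\end{align*}
where agent $i$ knows only $f_i$ and the $g_{ik}$. These functions satisfy Assumptions~\ref{as:f} and \ref{as:g}. Give each agent a copy $x_i$ of the variable, choose $T$ of full row rank with $T^\top T=L\otimes I_n$, and set $b=0$ and $v=T^\top\nu$. Then \eqref{eq:alg} becomes
\begin{equation}\label{eq:dist}
\begin{aligned}
\dot x_i={}&-\nabla f_i(x_i)-\alpha\textstyle\sum_jL_{ij}x_j-v_i\\
&-\textstyle\sum_k[\lambda_{ik}+\alpha g_{ik}(x_i)]_+\nabla g_{ik}(x_i)\\
\dot\lambda_{ik}={}&\max\{g_{ik}(x_i),-\lambda_{ik}/\alpha\},\qquad \dot v_i=\textstyle\sum_jL_{ij}x_j
\end{aligned}
\end{equation}
with $\sum_iv_i(0)=0$. This is the distributed PI algorithm of \cite{kia} with local constraints added.

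\begin{corollary}
Suppose that $\sum_if_i$ is strongly convex and that some point satisfies all constraints strictly. Then the following statements hold for \eqref{eq:dist} with any $\alpha>0$.

(a) If all $g_{ik}$ are globally Lipschitz, the KKT set is globally exponentially stable if and only if some $d$ satisfies $\nabla g_{ik}(x)^\top d\le-1$ for all $i$, $k$ and $x$.

(b) If the constraints of each agent satisfy \eqref{eq:quadratic}, the algorithm converges to the KKT set globally exponentially from bounded multipliers.
\end{corollary}
\begin{proof}
Corollary~\ref{cor:set} applies, because $\ker T$ is the consensus subspace and $T^\top$ is injective. In (a), the stated condition is (C3) for $w=0$. For any other $w$, add a large multiple of $\mathbf{1}_N\otimes d$ to a solution of $Td'=w$ and use the boundedness of the gradients. In (b), the stacked constraints satisfy \eqref{eq:quadratic}, so $\mathcal{C}$ is bounded and Corollary~\ref{cor:threshold} gives (C4).
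\end{proof}

\section{Conclusion}
This paper characterized the global exponential stability of the augmented primal-dual gradient algorithm for smooth convex problems with nonlinear inequality constraints, and it found the order of the slowdown when the constraints lack directions of uniform descent. For bounded constraint sets, the transient is governed by the gradient flow of the constraint violation. As a result, quadratically growing constraints yield global exponential convergence from bounded multipliers, although global exponential stability is impossible. The results concern continuous time, and the constants are not explicit. Two questions remain open: a characterization of convergence from bounded multipliers when $\mathcal{C}$ is unbounded, and step size rules that preserve these rates in discrete time.

\end{document}
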